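# Automated One-Pass Bayesian Inference for Compressible Posteriors via Contrastive Coresets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian coresets aim to replace a large dataset with a small one, automatically and with little change to the posterior. Existing guarantees require special structure in the model. We show that, up to polynomial factors and under a tail condition on likelihood ratios, the aim can be met whenever the posterior can be compressed at all. Suppose that at each sample size the posterior has a short, accurate description, in any format and however hard to find or decode. Then a single model-independent algorithm reads the data once, keeps a small set of real and simulated points, and returns a surrogate posterior that is close to the true one in total variation, on average under the model. No smoothness, convexity, identifiability or asymptotic normality is assumed, and no weighting distribution is supplied. The proof shows that a short description forces the likelihood to be nearly low rank in a Hilbert space, and that a random projection finds this structure. We also prove that no such theorem holds for weighted sums of log-likelihoods: they can require $N/\mathrm{polylog}\,N$ points where our construction uses $\mathrm{polylog}\,N$.

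## 1. Introduction

A Bayesian coreset is a small weighted dataset that stands in for a large one during posterior inference (Huggins et al., 2016). Campbell and Broderick (2019) asked for a construction that is at once automated, scalable and theoretically sound. They treated log-likelihoods as vectors in a Hilbert space, projected them onto random parameter values, and approximated their sum sparsely. Their guarantees concern a Hilbert norm, which depends on a weighting distribution supplied by the user. They left open the choice of that distribution, the link to posterior error, and a tight analysis of the projection.

Later work has settled these questions in particular settings. Huggins et al. (2018) relate a Fisher norm to Wasserstein error. Variational constructions dispense with the weighting distribution (Campbell and Beronov, 2019; Chen and Campbell, 2024) and may use synthetic points (Manousakas et al., 2020). Small coresets with small KL error are known for exponential families and for smooth, strongly log-concave models (Chen et al., 2022; Naik et al., 2022). The most general upper bound we know is due to Campbell (2024). It gives polylogarithmic size and bounded KL error, provided the log-likelihoods are subexponential and a random one tends to align with the current residual. Its weights are exact minimizers of the divergence to the full posterior.

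These are all sufficient conditions, and there is an obvious necessary one. If the posterior has no short description, then no method can summarize it briefly. Short descriptions are known for regular parametric models (Le Cam, 1986; Hayashi and Tan, 2018) and for some regressions (Huggins et al., 2017), but each is derived from the form of the model. A description might be hard to find or hard to turn into a density. It might also take far more memory to compute than to state, a gap known in streaming estimation (Raz, 2016; Wu et al., 2026).

In this work we show that the necessary condition is sufficient, up to polynomial factors, for conditionally i.i.d. models whose likelihood ratios have moderate tails. Our algorithm only evaluates the likelihood, simulates observations, and samples from the small surrogates it has already built. It makes one pass over the data. Its size is polynomially related to that of the best summary of any kind (Theorem 4.1). In particular, every model with bounded likelihood ratios and finite Hellinger doubling dimension has a surrogate of polylogarithmic size, under every prior (Corollary 4.3).

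Two lower bounds explain the form of the result. The surrogate cannot be a weighted sum of log-likelihoods, even with signed weights and synthetic points (Proposition 3.2). The tail condition cannot be dropped for any surrogate built from a few likelihood values (Proposition 4.4). Appendix A contains the proofs.

## 2. Background

Let $\theta^*\sim\pi_0$ on a standard Borel space $\Theta$. Given $\theta^*=\theta$, the observations $z_1,\dots,z_N$ are i.i.d. with density $p_\theta$ and law $P_\theta$. An observation may consist of a covariate and a response. In that case $p_\theta$ is the conditional density of the response. The covariate law does not depend on $\theta$, is absorbed into the dominating measure, and is unknown to the algorithm.

Write $\pi_t$ for the posterior given $z_{1:t}$, $\mathrm{TV}$ for total variation distance, and
$$H^2(\theta,\theta')=\int(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2 .$$
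Unless stated otherwise, expectations are over $\theta^*$, the data and the algorithm. The letter $C$ denotes universal constants.

A *weighted coreset* of size $M$ consists of points $z'_m$ and weights $w_m$. Its posterior is
$$\pi_w(d\theta)\propto\exp\Big(\sum_{m=1}^M w_m\log p_\theta(z'_m)\Big)\pi_0(d\theta).\tag{2.1}$$
Usually the points are observations and the weights are nonnegative. We allow arbitrary points and real weights.

## 3. Coresets as posterior descriptions

A coreset is one way of writing down a posterior. We compare it with all other ways.

**Definition 3.1.** The *description length* $B(\delta)$ is the least integer $B\ge1$ with the following property. For each $t$ with $B\le t\le N$, there is a list $\mathcal Q_t$ of at most $2^B$ distributions on $\Theta$ such that
$$\mathbb E\min_{Q\in\mathcal Q_t}\mathrm{TV}(\pi_t,Q)\le\delta .$$

The lists may depend on the model and the covariate law, and need not be computable. Sample sizes below $B$ are exempt, since so few observations can simply be stored.

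Any method that outputs $B$ bits and has expected error $\delta$ at each sample size shows that $B(\delta)\le B$. For example, a method with $k$ real parameters, each needing $O(\log(N/\delta))$ bits, gives $B(\delta)=O(k\log(N/\delta))$. The definition therefore covers approximate sufficient statistics, Laplace and variational approximations, and coresets. It concerns only typical posteriors of the actual model.

Weighted coresets can be exponentially larger than this benchmark.

**Proposition 3.2.** *There is a universal $\epsilon_0>0$ with the following property. For $N\ge100$ and $0<\delta\le\epsilon_0$, some model has $p_\theta\le2p_{\theta'}$ for all $\theta,\theta'$ and $B(\delta)\le\lceil\log_2(N+1)\rceil$. Yet with probability at least $1/2$, every weighted coreset of size $M\le\delta^2N/16$ has $\mathrm{TV}(\pi_w,\pi_N)\ge\epsilon_0$.*

In this model the weights must sum to about $N$ to reproduce the curvature of the log-likelihood. They then amplify the variance of small irregularities by $N/M$. A general method must represent curvature without this amplification.

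## 4. Contrastive coresets

We represent curvature by squares, as in Le Cam's quadratic expansion of the log-likelihood. To do this without derivatives, we first turn each observation into a classification problem.

### 4.1. Contrast vectors

Fix a *reference* parameter $\theta_0$ and an integer $c\ge2$. For each observation $z_n$, simulate $c-1$ *decoys* from $\theta_0$ at the same covariate. Insert $z_n$ among them at a uniformly random position $a_n$. We call the resulting tuple $(z_{n1},\dots,z_{nc})$ the *group*, and $a_n$ its *label*. Define
$$x_n(\theta,a)=\frac{c\,W_{na}(\theta)}{\sum_{a'}W_{na'}(\theta)}-1,\qquad W_{na}(\theta)=p_\theta(z_{na})\prod_{a'\ne a}p_{\theta_0}(z_{na'}),\tag{4.1}$$
with $x_n(\theta,\cdot)=0$ if the denominator vanishes. Given the group and $\theta^*=\theta$, the label equals $a$ with probability $(1+x_n(\theta,a))/c$. This is the ranking form of noise-contrastive estimation (Gutmann and Hyvärinen, 2012; Ma and Collins, 2018).

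The vector $x_n(\theta)\in[-1,c-1]^c$ sums to zero. It depends on the group but not on the label. We give $\mathbb R^c$ the inner product $\langle u,v\rangle=c^{-1}\sum_au(a)v(a)$, with norm $|\cdot|$. For several groups we write $x(\theta)=(x_n(\theta))_n$ and add the inner products.

### 4.2. Coreset construction via leverage sampling

Algorithm 1 processes the data in blocks of doubling length. It projects the contrast vectors onto $J$ random parameter values, following Campbell and Broderick (2019), but draws those values from its own current surrogate. It stores groups according to their online ridge leverage scores (Cohen et al., 2016). For a $c\times J$ matrix $U$, write $U^*=U^T/c$.

> **Algorithm 1: Contrastive coresets**
>
> **Require:** $N,t_0,c,J,\lambda,\tau$.
>
> 1. Set $t\gets\min(t_0,N)$, store $z_{1:t}$, and set $\tilde\pi\gets\pi_t$.
> 2. While $t<N$:
>    - Draw $\theta_0,\theta_1,\dots,\theta_J$ i.i.d. from $\tilde\pi$. Set $\Lambda\gets\lambda I_J$, $\Gamma\gets0$, $s\gets0$.
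>    - For $n=t+1,\dots,\min(2t,N)$:
>      - Form group $n$ and the matrix $U_n=[x_n(\theta_1),\dots,x_n(\theta_J)]$.
>      - Set $\Lambda\gets\Lambda+U_n^*U_n$, then $h_n\gets\operatorname{tr}(\Lambda^{-1}U_n^*U_n)$.
>      - With probability $q_n=\min(1,h_n/\tau)$, store the group with $a_n,U_n,q_n$.
>      - If $h_n\le\tau$, add $U_n^*U_n$ to $\Gamma$ and add row $a_n$ of $U_n$ to $s$.
>    - Multiply $\tilde\pi$ by $\Phi$ from (4.3) and renormalize. Set $t\gets\min(2t,N)$.
> 3. Return $\tilde\pi$.

Call group $n$ *heavy* if $h_n>\tau$, and *light* otherwise. Heavy groups are always stored. With $\Lambda,\Gamma,s$ at their end-of-block values and $\|\beta\|_\Lambda^2=\beta^T\Lambda\beta$, set
$$\beta(\theta)=\Lambda^{-1}\sum_{n\text{ stored}}\frac{U_n^*x_n(\theta)}{q_n},\qquad \eta(\theta)=\sqrt{c\tau}\,\|\beta(\theta)\|_\Lambda,\tag{4.2}$$
$$\Phi(\theta)=\exp\Big(s^T\beta(\theta)-\tfrac12e^{\eta(\theta)}\beta(\theta)^T\Gamma\beta(\theta)\Big)\prod_{n\text{ heavy}}\big(1+x_n(\theta,a_n)\big).\tag{4.3}$$

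As in (2.1), the surrogate likelihood depends on $\theta$ only through the likelihoods of the stored points. Its normalizing constant is never computed. Each observation costs $c-1$ simulations, $c(J+1)$ likelihood evaluations and $O(cJ^2+J^3)$ arithmetic operations. Besides the points, the algorithm keeps $O(J)$ numbers per stored point and $O(J^2)$ per block.

### 4.3. Posterior error and coreset size

Fix $N\ge2$ and $\epsilon\in(0,1)$. Put $T=\lceil\log_2N\rceil$ and $\gamma=\epsilon/(C_0T^2)$, where $C_0$ is a sufficiently large universal constant. We call $K\ge1$ a *tail constant* if, for all $t$ with $K\le t\le N$,
$$\Pr\big\{\,t\,P_{\theta^*}(p_{\theta^*}>Kp_{\theta'})>\gamma^2\big\}\le3\gamma^2,\tag{4.4}$$
where $\theta'$ is a fresh draw from $\pi_t$. Any uniform bound on the likelihood ratios is a tail constant.

**Theorem 4.1.** *Consider any model and prior, with tail constant $K$. Choose*
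$$D\ge K+2B(\gamma^2)+4\log\tfrac1\gamma,\qquad R=D/\gamma,\qquad\delta=R^{-75},\qquad B\ge B(\delta).$$
*Run Algorithm 1 with*
$$t_0=\lceil B/\delta\rceil,\quad c=\lceil R^3\rceil,\quad J=\lceil R^{11}t_0\rceil,\quad\lambda=R^{-14},\quad\tau=R^{-19}.$$
*Then $\mathbb E\,\mathrm{TV}(\tilde\pi,\pi_N)\le\epsilon$, and the expected number of stored points, including decoys, is at most $B/\delta^2$.*

The algorithm receives the two numbers $D$ and $B$, and never sees the lists $\mathcal Q_t$. The exponents have not been optimized. The algorithm makes at most $T(J+1)$ draws from surrogates, so a sampler with total variation error $\epsilon'$ adds at most $T(J+1)\epsilon'$ to the bound.

**Corollary 4.2.** *Suppose $\chi^2(P_\theta\|P_{\theta'})\le\kappa H^2(\theta,\theta')$ for all $\theta,\theta'$, and $B(\delta)\le(L/\delta)^\alpha$ for all $\delta\in(0,1)$, where $\kappa,L,\alpha\ge1$. Then Algorithm 1 attains expected error $\epsilon$ with $(2\kappa L\log(2N)/\epsilon)^{O(\alpha^2)}$ stored points in expectation. The same bound holds for its work per observation.*

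The $\chi^2$ condition holds for Gaussian, logistic and log-link Poisson regression with any uniformly bounded class of regression functions. It also holds for von Mises–Fisher mixtures with bounded concentration. In these models, any polynomial-size summary of the posterior yields a polynomial-size automated construction.

The description length can also be bounded from the metric alone.

**Corollary 4.3.** *Suppose $p_\theta\le Kp_{\theta'}$ for all $\theta,\theta'$, and every $H$-ball is covered by $2^d$ balls of half its radius. For every prior, Algorithm 1 attains expected error $\epsilon$ with $(\log(2N)/\epsilon)^{O_{d,K}(1)}$ stored points in expectation.*

Here the likelihood may be nowhere differentiable, and the posterior may be multimodal or have no Gaussian limit.

Some control of the tails is unavoidable.

**Proposition 4.4.** *There is a universal $\epsilon_0>0$ with the following property. For $0<\delta\le\epsilon_0$ and $\delta^2N\ge1/\epsilon_0$, some model has $B(\delta)\le\lceil\log_2(N+1)\rceil$. Yet with probability at least $1/4$, every distribution of the form*
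$$F\big(p_\theta(z'_1),\dots,p_\theta(z'_M)\big)\,\pi_0(d\theta),\qquad M\le\epsilon_0\delta^2N,$$
*is at total variation distance at least $1/10$ from $\pi_N$. The function $F$ and the points may depend arbitrarily on the data.*

## 5. Rank and random projection

Theorem 4.1 rests on three facts. The first converts an arbitrary description into linear structure.

**Theorem 5.1.** *Let $c\ge2$, $D\ge1$, $\delta\in(0,1)$, $B\ge B(\delta)$ and $t\ge\max(B,80c^3D)$. Let $\theta_0$ be a randomized function of $z_{1:t}$, and form the groups for $t<n\le\min(2t,N)$. There is a subspace $V$, depending only on $z_{1:t}$, $\theta_0$ and the groups, such that*
$$\dim V\le161c^3D\lceil B/\delta\rceil,\qquad \mathbb E\big[1\{tH^2(\theta^*,\theta_0)\le D\}\operatorname{dist}^2(x(\theta^*),V)\big]\le Cc^3D\,\delta^{1/3}.$$

If the contrast vectors spread over many directions, the labels would write many nearly independent random quantities into the posterior. No short description could record them all.

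The second fact shows that random parameter values find this structure. It is deterministic, and so it needs no moment assumptions on the projection.

**Lemma 5.2.** *Let $u_0,\dots,u_J$ be vectors in a Euclidean space, $V$ a subspace, and $\lambda>0$. At most $2\dim V$ indices $j$ satisfy both*
$$\operatorname{dist}^2(u_j,V)\le\lambda\qquad\text{and}\qquad\min_\beta\Big\{\Big|u_j-\sum_{i\ne j}\beta_iu_i\Big|^2+\lambda\|\beta\|_2^2\Big\}>7\lambda .$$

These two facts control the surrogate where the true posterior has mass. The third prevents it from creating mass elsewhere.

**Lemma 5.3.** *Fix $\theta_0,\dots,\theta_J$, the groups and the storage decisions. If the labels are independent and uniform, then $\mathbb E\,\Phi(\theta)\le1$ for every $\theta$.*

Thus the surrogate acts as a sub-probability model for the data, and it suffices to check that it is not too small at the single point $\theta^*$. This replaces the usual assumptions on the global behavior of the log-likelihood.

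## 6. Conclusion

For i.i.d. models with moderate likelihood-ratio tails, a posterior that has a short description at every sample size can be found automatically in one pass. It can then be evaluated through a few likelihoods. The Hilbert space view and the random projection of Campbell and Broderick suffice for this purpose, once the weighted sum of log-likelihoods is replaced.

The result has three limits. The guarantee averages over the Bayesian model, so it does not cover misspecified or adversarial data. As in other coreset work, sampling from the surrogate is left to a separate algorithm, and our surrogate need not be log-concave. Finally, the exponents are far too large for the stated parameters to be practical, and we report no experiments. The best exponents and an extension to misspecified data remain open.

## Appendix A. Technical results and proofs

Say that $(\theta,\theta_0)$ is *close at time $t$* if
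$$tH^2(\theta,\theta_0)\le D\qquad\text{and}\qquad tP_\theta(p_\theta>Dp_{\theta_0})\le\gamma^2 .$$
Write $r=p_\theta/p_{\theta_0}$ and $\bar r_n(\theta)=c^{-1}\sum_ar(z_{na})$. Where $p_{\theta_0}$ is positive on the whole group, $\bar r_n(\theta)$ is the density of the group's law under $\theta^*=\theta$ relative to its law under $\theta^*=\theta_0$. There we also have
$$r(z_n)=(1+x_n(\theta,a_n))\,\bar r_n(\theta).\tag{A.1}$$

**Lemma A.1.** *Let $\mathsf P$ be a probability measure and $\tilde{\mathsf P}$ a measure of mass at most one on $\Theta\times\Omega$. If $\mathsf P\wedge\tilde{\mathsf P}$ has mass at least $1-\alpha$, then $\mathbb E_{\mathsf P}\mathrm{TV}(\mathsf P(\cdot|\omega),\tilde{\mathsf P}(\cdot|\omega))\le2\alpha$.*

*Proof.* The two measures differ by at most $2\alpha$ in $L^1$, and so do their $\Omega$-marginals. Replacing the $\Omega$-marginal of $\tilde{\mathsf P}$ by that of $\mathsf P$ therefore gives a measure within $4\alpha$ of $\mathsf P$ in $L^1$. This distance is twice the expectation in the statement. ∎

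**Lemma A.2.** *Let $B(\alpha)\le t\le N$, and let $\theta'$ be a fresh draw from $\pi_t$. For all $D>0$,*
$$\Pr\{tH^2(\theta^*,\theta')>D\}\le2\alpha+2^{B(\alpha)}e^{-D/2}.$$

*Proof.* Let $Q$ be the nearest member of $\mathcal Q_t$, let $\pi^\circ$ be the uniform mixture of the list, and put $\mu=\pi_t\wedge Q$. Then $\mathbb E\mu(\Theta)\ge1-\alpha$. Let $m$ be the marginal density of $z_{1:t}$. In terms of densities on $\Theta$,
$$\mu\le\sqrt{\pi_tQ}\le\big(2^{B(\alpha)}\pi^\circ\pi_0\,p_\theta^{\otimes t}/m\big)^{1/2}.$$
On $A=\{tH^2>D\}$ we have $\int(p_\theta^{\otimes t}p_{\theta'}^{\otimes t})^{1/2}=(1-H^2/2)^t\le e^{-D/2}$. Since $\int\sqrt{\pi^\circ\pi_0}\le1$, it follows that $\mathbb E(\mu\otimes\mu)(A)\le2^{B(\alpha)}e^{-D/2}$. Finally, $\pi_t\otimes\pi_t-\mu\otimes\mu$ has expected mass at most $2\alpha$. ∎

**Lemma A.3.** *Condition on $\theta^*=\theta$ and on $\theta_0$.*

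1. *We have $\mathbb E|x_n(\theta)|^2\le16cH^2(\theta,\theta_0)$.*
2. *Suppose the pair is close at time $t$, $D\ge1$, $c\ge D^2/\gamma^3$, and there are at most $t$ groups. With probability at least $1-12\gamma$, the density $p_{\theta_0}$ is positive on all groups and $\prod_n\bar r_n(\theta)\le e^{3\gamma}$.*

*Proof.* (1) The joint laws of group and label under $\theta$ and $\theta_0$ are within Hellinger distance $H=H(\theta,\theta_0)$. So are the laws of the group alone. Under $\theta_0$ the label is uniform and independent of the group. By the triangle inequality, the joint law under $\theta$ is within $2H$ of the law with the same group and an independent uniform label. That is, $\mathbb E|\sqrt{1+x_n}-1|^2\le4H^2$. Now use $u^2\le4c(\sqrt{1+u}-1)^2$ for $u\in[-1,c-1]$.

(2) Except with probability $\gamma^2$, no real observation has $r>D$, and then $p_{\theta_0}$ is almost surely positive on all groups. Put $g=(r-1)1\{r\le D\}$. Given the covariate $\xi$,
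$$\mathbb E_{\theta_0}[g|\xi]=P_{\theta_0}(r>D|\xi)-P_\theta(r>D|\xi)\le0 .$$
Also $\mathbb E_{\theta_0}g^2\le4DH^2\le4D^2/t$. Hence $\mathbb E_\theta g=\mathbb E_{\theta_0}[g^2+g]\le4D^2/t$ and $\mathbb E_\theta g^2\le4D^3/t$. When no real observation has $r>D$, the inequality $\log u\le u-1$ gives
$$\sum_n\log\bar r_n\le\frac1c\sum_{\rm real}g+\frac1c\sum_{\rm decoys}\big(g-\mathbb E_{\theta_0}[g|\xi]\big)+\frac1c\sum_{\rm decoys}r1\{r>D\}.$$
The positive part of the first term has mean at most $6D^2/c\le6\gamma^3$. The second term has second moment at most $4D^2/c\le4\gamma^3$. The third has mean at most $\gamma^2$. They exceed $\gamma$ with probabilities at most $6\gamma^2$, $4\gamma$ and $\gamma$. ∎

**Proof of Theorem 5.1.** Split the block into at most $161c^3D$ pieces, each with at most $t/(80c^3D)$ groups. For one piece of $m$ groups, we find a subspace of dimension at most $k=\lceil B/\delta\rceil$ with error $C\delta^{1/3}$. The direct sum of these subspaces proves the theorem.

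*The subspace.* Let $\mathcal D$ consist of $z_{1:t}$, $\theta_0$ and the groups of the piece. Let $\pi'$ be the law of $\theta^*$ given $\mathcal D$, and put $G=\{\theta:tH^2(\theta,\theta_0)\le D\}$. On the space of arrays that sum to zero in each group, define
$$\Sigma=\int_Gx(\theta)\otimes x(\theta)\,\pi'(d\theta).$$
Lemma A.3(1) gives $\mathbb E\operatorname{tr}\Sigma\le16cDm/t\le1/c$. Let $V$ be spanned by the top $k$ eigenvectors of $\Sigma$, or by all of them if there are fewer. Let $x^\perp(\theta)$ be the projection of $1_G(\theta)x(\theta)$ onto $V^\perp$. We must bound $\mathbb E|x^\perp(\theta^*)|^2$.

*A change of measure.* Let $\mathsf U$ be the law under which $(\theta^*,\mathcal D)$ is unchanged and the labels are independent and uniform. The true law has density $\rho(\theta^*)$ relative to $\mathsf U$, where
$$\rho(\theta)=\prod_n(1+x_n(\theta,a_n)).$$
Put $Y(\theta)=\sum_nx_n^\perp(\theta,a_n)$ and $\bar\rho=1_G\rho$. In the expectations and norms below, these functions are evaluated at $\theta^*$, and norms are taken under $\mathsf U$. Averaging over the labels gives
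$$\mathbb E_{\mathsf U}[\bar\rho\,Y]=\mathbb E_{\mathsf U}Y^2=\mathbb E|x^\perp(\theta^*)|^2\le1.\tag{A.2}$$
For a uniform label, $\mathbb E(1+x_n)^4\le1+(6+4c+c^2)|x_n|^2\le1+5c^2|x_n|^2$. The groups are independent given $(\theta^*,\theta_0)$, so
$$\mathbb E_{\mathsf U}\bar\rho^{\,4}\le(1+80c^3D/t)^m\le e.\tag{A.3}$$

*A short message nearly determines $\bar\rho$.* Let $Z=\int\rho\,d\pi'$. The posterior given $\mathcal D$ and the labels is $\rho\pi'/Z$. This is the posterior given $z_{1:t}$ and the $m$ real observations, so it has the law of $\pi_{t+m}$.

Let the message $\mathcal M$ consist of the nearest member $Q$ of $\mathcal Q_{t+m}$ and the integer $\lfloor Z/\delta\rfloor$. Since $\mathbb E_{\mathsf U}[Z|\mathcal D]=1$, this integer has conditional mean at most $1/\delta$. The entropy of $\mathcal M$ under $\mathsf U$, given any value of $\mathcal D$, is therefore at most
$$B'=B+1+\log(1+1/\delta).$$
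Let $f$ be the density of the part of $Q$ that is absolutely continuous with respect to $\pi'$. Then
$$\mathbb E_{\mathsf U}\int\big|\rho-\delta\lfloor Z/\delta\rfloor f\big|\,d\pi'\le2\,\mathbb E_{\mathsf U}\big[Z\,\mathrm{TV}(\rho\pi'/Z,Q)\big]+\delta\le3\delta .$$
Let a hat denote conditional expectation under $\mathsf U$ given $(\theta^*,\mathcal D,\mathcal M)$. Conditional expectation is an $L^1$ contraction, so $\|\bar\rho-\hat{\bar\rho}\|_1\le6\delta$. By (A.3) and interpolation,
$$\|\bar\rho-\hat{\bar\rho}\|_2\le\|\bar\rho-\hat{\bar\rho}\|_1^{1/3}\|\bar\rho-\hat{\bar\rho}\|_4^{2/3}\le C\delta^{1/3}.\tag{A.4}$$

*A short message says little about $Y$.* We use the standard entropy bound on conditional means, as in Russo and Zou (2016). Fix $\mathcal D$ and a unit vector $\phi\in L^2(\pi')$. Then
$$\int\phi Y\,d\pi'=\sum_nu_n(a_n),\qquad u=\int\phi\,x^\perp d\pi'.$$
The squared norm $|u|^2$ is at most the largest eigenvalue of $\Sigma$ on $V^\perp$, and hence at most $\operatorname{tr}\Sigma/k$. Each term is centered and bounded by $\sqrt c\,|u_n|$. By Hoeffding's lemma, the sum is sub-Gaussian with constant $c\operatorname{tr}\Sigma/k$.

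Its conditional mean on an event of probability $q$ is therefore at most $\sqrt{2(c\operatorname{tr}\Sigma/k)\log(1/q)}$. For each value of $\mathcal M$, take the supremum over $\phi$, square, and then average. Since $\theta^*$ is independent of the labels given $\mathcal D$ under $\mathsf U$, we obtain
$$\|\hat Y\|_2^2\le2cB'\,\mathbb E\operatorname{tr}\Sigma/k\le2B'/k\le C\delta^{2/3}.\tag{A.5}$$

Finally, $\mathbb E_{\mathsf U}[\bar\rho Y]=\mathbb E_{\mathsf U}[(\bar\rho-\hat{\bar\rho})Y]+\mathbb E_{\mathsf U}[\bar\rho\hat Y]$. Cauchy–Schwarz and (A.2)–(A.5) bound this by $C\delta^{1/3}$. ∎

**Proof of Lemma 5.2.** This is a rank bound for a perturbed identity matrix, in the manner of Alon (2009). Append a private coordinate to each vector, setting $\tilde u_j=(u_j,\sqrt\lambda e_j)$. Suppose $m\ge1$ indices satisfy both conditions. Each corresponding $\tilde u_j$ is within $\sqrt{2\lambda}$ of $V\times\{0\}$, and is farther than $\sqrt{8\lambda}$ from the span of the others.

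Hence there are vectors $w_j$ with $|w_j|\le(8\lambda)^{-1/2}$ such that $(\langle\tilde u_i,w_j\rangle)_{ij}$ is the $m\times m$ identity matrix. Split each $\tilde u_i$ along $V\times\{0\}$ and its orthogonal complement. This writes $I=A+E$, where $\operatorname{rank}A\le\dim V$ and $E$ has nuclear norm at most $\sqrt{2\lambda m}\sqrt{m/(8\lambda)}=m/2$. Since $E$ is the identity on $\ker A$, its nuclear norm is at least $m-\dim V$. Thus $m\le2\dim V$. ∎

**Proof of Lemma 5.3.** The vectors $v_n=U_n\beta(\theta)$ sum to zero and do not depend on the labels. The definition of $h_n$ and the monotonicity of $\Lambda$ give $U_n^*U_n\preceq h_n\Lambda$. For a light group it follows that
$$\max_a|v_n(a)|\le\sqrt c\,|v_n|\le\eta(\theta).\tag{A.6}$$
Therefore $\mathbb Ee^{v_n(a_n)}\le1+\frac12e^\eta|v_n|^2\le\exp(\frac12e^\eta|v_n|^2)$. The exponent in (4.3) equals $\sum_{\rm light}\big(v_n(a_n)-\frac12e^\eta|v_n|^2\big)$. Each heavy factor has mean one, and the factors are independent. ∎

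**Proof of Theorem 4.1.** There are at most $T$ blocks. By the choice of $C_0$, we may assume that $\gamma$ is small and $R\ge1/\gamma$ is large. In particular, $t_0\ge\max(B,D,80c^3D)$ and $161c^3D\le R^{10}$.

*Size.* Let $\Lambda_n$ be the value of $\Lambda$ after group $n$. Then
$$h_n=\operatorname{tr}(I-\Lambda_n^{-1}\Lambda_{n-1})\le\log\det\Lambda_n-\log\det\Lambda_{n-1}.$$
Since $|x_n(\theta)|^2\le c$, each block has $\sum_nh_n\le J\log(1+Nc/\lambda)$. The expected number of stored points is at most
$$t_0+TcJ\tau^{-1}\log(1+Nc/\lambda)\le CR^{34}t_0\le B/\delta^2 .$$

*A modified algorithm.* Call a reference $\theta_0$ *bad* at time $t$ if
$$\pi_t\{\theta:(\theta,\theta_0)\text{ is not close}\}>\gamma,$$
and *good* otherwise. By Lemma A.2 and (4.4), two independent draws from $\pi_t$ fail to be close with probability at most $6\gamma^2$. Markov's inequality gives
$$\mathbb E\,\pi_t(\text{bad})\le6\gamma.\tag{A.7}$$
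For the analysis only, modify the algorithm so that it uses the exact likelihood of any block whose reference is bad. We bound the error of the modified algorithm and remove the modification at the end.

*A surrogate joint measure.* Let $\omega$ consist of the data and all random choices of the algorithm. The joint law of $(\theta^*,\omega)$ is
$$\mathsf P(d\theta,d\omega)=\pi_0(d\theta)\prod_np_\theta(z_n)\,\mathsf M(d\omega),$$
where $\mathsf M$ does not depend on $\theta$. Define $\tilde{\mathsf P}$ by replacing the likelihood of each block $b$ with a good reference by
$$F_b(\theta)=\Phi_b(\theta)\prod_{n\in b}p_{\theta_0}(z_n).$$
For a bad reference, let $F_b$ be the exact likelihood. If a surrogate has zero normalizer, set it equal to $\pi_0$; this has no effect on $\tilde{\mathsf P}$.

When a block is generated from $\theta_0$, its labels are uniform and independent of the groups and storage decisions. Applying Lemma 5.3 from the last block to the first shows that $\tilde{\mathsf P}$ has mass at most one. The conditional law of $\theta$ given $\omega$ is $\pi_N$ under $\mathsf P$, and is $\tilde\pi$ under $\tilde{\mathsf P}$. The same statements hold at every block boundary.

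Define the event
$$\mathcal S_b=\Big\{F_b(\theta^*)\ge e^{-4\gamma}\prod_{n\in b}p_{\theta^*}(z_n)\Big\}.$$
We claim that
$$\mathsf P(\mathcal S_1\cap\dots\cap\mathcal S_{b-1}\cap\mathcal S_b^c)\le C\gamma.\tag{A.8}$$
Only good references need consideration. Write $x=x(\theta^*)$, and let $U$ stack the matrices $U_n$ of the block. Each of the following steps discards an event of probability at most $C\gamma$.

*Step 1: typical groups.* Given the past and $\theta_0$, the law of $\theta^*$ is $\pi_t$. Since the reference is good, we may assume that $(\theta^*,\theta_0)$ is close. By Lemma A.3 and the bound $16cD\le32\gamma R^4$, we may also assume that $p_{\theta_0}$ is positive on all groups and that
$$|x|\le R^2,\qquad\prod_n\bar r_n(\theta^*)\le e^{3\gamma}.\tag{A.9}$$
Theorem 5.1 gives a subspace $V$ with $\dim V\le R^{10}t_0$ and error at most $CR^{10}\delta^{1/3}=CR^{-15}$. By Markov's inequality we may assume $\operatorname{dist}^2(x,V)\le\lambda$.

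*Step 2: the projection captures $\theta^*$.* Consider the joint law of $\theta^*$, the past, $\theta_0,\dots,\theta_J$ and the current groups. Compare it with the measure in which the parameter and the past follow $\tilde{\mathsf P}$, the draws $\theta_0,\dots,\theta_J$ are made as usual, and the groups come entirely from $\theta_0$. On $\mathcal S_1\cap\dots\cap\mathcal S_{b-1}$ and the events of Step 1, the first is at most $e^{4T\gamma+3\gamma}\le2$ times the second.

Under the second measure, $\theta^*,\theta_1,\dots,\theta_J$ are i.i.d. from $\tilde\pi$ given the past, $\theta_0$ and the groups. This conditioning fixes $V$ and the map $x(\cdot)$. By exchangeability and Lemma 5.2, after discarding probability at most $4\dim V/(J+1)\le4\gamma$, we may assume
$$\min_\beta\{|x-U\beta|^2+\lambda\|\beta\|_2^2\}\le7\lambda .$$

*Step 3: the stored groups suffice.* The minimizer above is $\beta^*=\Lambda^{-1}U^*x$, and $\|\beta^*\|_\Lambda\le|x|\le R^2$. Over the independent storage decisions, $\beta(\theta^*)$ has mean $\beta^*$, and
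$$\mathbb E\|\beta(\theta^*)-\beta^*\|_\Lambda^2\le\sum_{n\text{ light},\,h_n>0}\frac{h_n|x_n|^2}{q_n}\le\tau R^4=R^{-15}.$$
So we may assume $\|\beta(\theta^*)-\beta^*\|_\Lambda\le R^{-7}$. Put $v=U\beta(\theta^*)$ and $\eta=\eta(\theta^*)$. Using $U^*U\preceq\Lambda$ and (A.6),
$$|x-v|\le4R^{-7},\qquad\eta\le3R^{-6},\qquad\max_{n\text{ light}}\max_a|x_n(a)|\le\eta+\sqrt c\,|x-v|\le\zeta:=9R^{-11/2}.$$

*Step 4: the quadratic expansion.* Condition on everything so far except the current labels. They are independent, with probabilities $(1+x_n(a))/c$. For $|u|\le\zeta$ we have $\log(1+u)\le u-(1-\zeta)u^2/2$. Hence $\sum_n\log(1+x_n(a_n))-\log\Phi_b(\theta^*)$ is at most
$$\Delta=\sum_{n\text{ light}}\Big[(x_n-v_n)(a_n)-\frac{1-\zeta}2x_n(a_n)^2+\frac{e^\eta}2|v_n|^2\Big].$$
Let $S=\sum_{\rm light}|x_n|^2\le R^4$. Since $x_n-v_n$ sums to zero, the first summand has mean $\langle x_n-v_n,x_n\rangle$. Therefore
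$$\mathbb E\Delta\le|x-v|\sqrt S-\frac{(1-\zeta)^2}2S+\frac{e^\eta}2\big(\sqrt S+|x-v|\big)^2\le CR^{-3/2},$$
$$\operatorname{Var}\Delta\le C\big(|x-v|^2+\zeta^2S\big)\le CR^{-7}.$$
As $\gamma\ge1/R$, Chebyshev's inequality lets us assume $\Delta\le\gamma$. Together with (A.1) and (A.9), this implies $\mathcal S_b$ and proves (A.8).

*Conclusion.* With probability at least $1-CT\gamma$, all the events $\mathcal S_b$ hold. On their intersection, $\tilde{\mathsf P}\ge e^{-4T\gamma}\mathsf P$. By Lemma A.1, the modified algorithm has expected error at most $CT\gamma$ at every block boundary.

By (A.7), it therefore draws a bad reference in a given block with probability at most $6\gamma+CT\gamma$. The original and modified algorithms agree until the first bad reference. The expected error of the original algorithm is thus at most $CT^2\gamma\le\epsilon$. ∎

**Proof of Corollary 4.2.** Put $D_0=2B(\gamma^2)+4\log(1/\gamma)$. By Lemma A.2, for $t\ge B(\gamma^2)$ we have $t\chi^2(P_{\theta^*}\|P_{\theta'})\le\kappa D_0$ except with probability $3\gamma^2$. If $r>K\ge2$, then $r\le4(r-1)^2/K$. Hence $P_\theta(p_\theta>Kp_{\theta'})\le4\chi^2(P_\theta\|P_{\theta'})/K$, and $K=4\kappa D_0/\gamma^2$ is a tail constant. Substitute this into Theorem 4.1. ∎

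**Proof of Corollary 4.3.** We may assume $d\ge1$. By Theorem 4.1, it suffices to bound $B(\delta)$ by a polynomial in $\log(2N)$ and $1/\delta$.

We first locate the posterior. The bound on likelihood ratios gives $\mathrm{KL}\le4KH^2$. Comparison with the uniform mixture over an $H$-net of radius $(4K(N+1))^{-1/2}$, as in Yang and Barron (1999), bounds the mutual information between $\theta^*$ and $N+1$ observations by $I=Cd\log(2KN)$.

The increments of mutual information are nonincreasing. So the expected KL divergence from $P_{\theta^*}$ to the predictive law at time $t$ is at most $I/t$. Since $H^2\le\mathrm{KL}$, a fresh posterior draw $\theta'$ satisfies $\mathbb EH^2(\theta^*,\theta')\le4I/t$. The ball of radius $\sqrt{4I/(t\delta)}$ about $\theta'$ therefore has expected posterior mass at least $1-\delta$.

Partition $\Theta$ into the Voronoi cells of a maximal $(\delta/\sqrt t)$-separated set. There are at most $(CN/\delta)^d$ cells, and at most $n_0=(CI/\delta^3)^{d/2}$ of them meet this ball. Replacing each $p_\theta$ by the density at the center of its cell changes the joint law by at most $\delta$ in total variation. By Lemma A.1, $\pi_t$ is then within $2\delta$ in expectation of a mixture of the distributions $\pi_0(\cdot\,|\,\text{cell})$. Hence it is within $4\delta$ of the mixture with weights $\pi_t(\text{cell})$.

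The empirical frequencies of $\lceil n_0/\delta^2\rceil$ independent cells approximate these weights to within $3\delta/2$ in expected total variation. Listing those cells gives
$$B(6\delta)\le Cd\lceil n_0/\delta^2\rceil\log(CN/\delta).\qquad∎$$

**Proof of Proposition 3.2.** Let $\sigma=\delta/(2\sqrt N)$, and let $L$ be a large even integer. The parameter is $(\alpha,g)$, where $\alpha\in\{-1,0,1\}$ and $g\in\{\pm1\}^L$ sums to zero. The prior is uniform. An observation $(u,i)\in\{\pm1\}\times\{1,\dots,L\}$ has probability
$$p_{\alpha,g}(u,i)=\frac{(1+\alpha u/\sqrt N)(1+\sigma g_i)}{2L}.$$
Likelihood ratios are at most $2$. Both $\pi_t$ and $\pi_w$ factor over $\alpha$ and $g$.

By Pinsker's inequality and Lemma A.1, the posterior of $g$ is within $2\sqrt{N\sigma^2/2}\le\delta$ of its prior in expectation. The posterior of $\alpha$ takes at most $N+1$ values. This gives the bound on $B(\delta)$.

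The $\chi^2$ divergence between any two laws of $u$ is at most $5/N$, so $\mathbb E[1/\pi_N(\alpha)]\le3e^5$ for each $\alpha$. Hence with probability at least $1/2$, all three masses $\pi_N(\alpha)$ exceed a universal constant and the posterior of $g$ is within $4\delta$ of its prior. Work on this event, and suppose $\mathrm{TV}(\pi_w,\pi_N)<\epsilon_0$.

The marginal of $\alpha$ satisfies
$$\log\frac{\pi_w(1)\pi_w(-1)}{\pi_w(0)^2}=\Big(\sum_mw_m\Big)\log\Big(1-\frac1N\Big).$$
For $\pi_N$ the same expression equals $N\log(1-1/N)\le-1$. If $\epsilon_0$ is small enough, it follows that $\sum_mw_m\ge N/2$.

The marginal of $g$ under $\pi_w$ is its prior tilted by $\exp(\sum_i\psi_ig_i)$. Here at most $M$ of the $\psi_i$ are nonzero, and $\sum_i\psi_i\ge\sigma N/2$. By Cauchy–Schwarz, $\sum_i\psi_i^2\ge\delta^2N/(16M)\ge1$. For independent uniform signs, the Hellinger affinity between the tilted and untilted laws is
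$$\prod_i\frac{\cosh(\psi_i/2)}{\sqrt{\cosh\psi_i}}\le\exp\Big(-\frac1C\sum_i\min(1,\psi_i^2)\Big)\le e^{-1/C}.$$
As $L\to\infty$, the law of any $M\le N$ coordinates of $g$ has density $1+o(1)$ relative to independent signs, uniformly in the coordinates and their values. So for large $L$, the marginal of $g$ under $\pi_w$ is a universal distance from its prior. This is a contradiction when $\epsilon_0$ is small. ∎

**Proof of Proposition 4.4.** Let $m=\lfloor\delta\sqrt N/4\rfloor$ and $\sigma=m/N$, and let $L$ be a large multiple of $2m$. The parameter is $(\alpha,j,g)$. Under the prior, $\alpha\in\{0,1\}$ and $j\in\{1,\dots,N\}$ are independent and uniform. Given them, $g$ is uniform among vectors in $\{\pm1\}^L$ with average $-\alpha/m$. An observation equals $i\in\{1,\dots,L\}$ with probability $(1+\sigma g_i)/L$, and equals a special symbol $\star_j$ with probability $\alpha/N$.

Consider the reduced model in which ordinary symbols are uniform, given that one occurs. The KL divergence to it is at most $4\sigma^2$ per observation. By Pinsker's inequality and Lemma A.1, its posterior is within $\delta$ of $\pi_t$ in expectation. That posterior depends only on which special symbol has appeared, if any. This gives the bound on $B(\delta)$.

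With probability at least $1/4$, no special symbol appears and the reduced posterior is within $4\delta$ of $\pi_N$. Its density relative to $\pi_0$ is then a number $d_\alpha$ depending only on $\alpha$. Since $d_0+d_1=2$ and $d_1/d_0=(1-1/N)^N\le1/e$, we have $d_0-d_1\ge0.9$.

Fix any $M\le m^2/10$ points, and let $\nu_\alpha$ be the prior law of their likelihood values given $\alpha$. By Pinsker's inequality, uniformly in the points as $L\to\infty$,
$$\mathrm{TV}(\nu_0,\nu_1)\le\frac MN+\sqrt{\frac M{2m^2}}+o(1)\le\frac12 .$$
For any $F$, the distance between the surrogate and the reduced posterior is therefore
$$\frac14\int|F-d_0|\,d\nu_0+\frac14\int|F-d_1|\,d\nu_1\ge\frac{d_0-d_1}8>0.11 .$$
For small $\epsilon_0$ we have $4\delta\le0.01$ and $\epsilon_0\delta^2N\le m^2/10$, which completes the proof. ∎
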